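# Covariate Trends in Triple-Differences: A Sharp Product Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Triple-differences studies often adjust for covariates by adding covariate trends to a three-way fixed effects (3WFE) regression. This regression is known to be inconsistent in general. We ask how much adjustment it is capable of, and give an exact answer. Suppose that covariates shift the odds of exposure and of eligibility by bounded factors and leave the odds ratio between the two unchanged. Then the partial $R^2$ of treatment on any collection of covariate trends is at most the *product* of the two classical two-group bounds. The bound holds for every covariate distribution and all subgroup shares, is attained, and has a sharp extension to arbitrary generalized propensity scores. Under a constant odds ratio, covariate trends therefore move the estimand only at second order in the strength of selection, however flexible they are, while the bias from covariate-specific shocks is of first order. The same inequality gives a sharp, estimable bound on the bias that an omitted trend covariate causes in the matched triple-differences estimator.

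## 1 Introduction

A triple-differences (DDD) design compares four subgroups, formed by exposure to a policy and eligibility for it. When the subgroups differ in their characteristics, researchers commonly add covariate trends to a 3WFE regression. Liu (2026) shows that the resulting estimand generally differs from the average treatment effect on the treated (ATT), in part because it balances the treated subgroup only against a pool of the other three. That diagnosis leaves open how much the regression does accomplish. In Liu's first simulation design it accomplishes little: the bias is $0.70$ without covariate trends and $0.81$ with them. In this paper, we ask how far covariate trends can move a DDD estimand at all.

Suppose that the covariates change the odds of exposure by a factor of at most $\Gamma_G$ and the odds of eligibility by a factor of at most $\Gamma_S$. Put
$$
t_G=\frac{\sqrt{\Gamma_G}-1}{\sqrt{\Gamma_G}+1},\qquad t_S=\frac{\sqrt{\Gamma_S}-1}{\sqrt{\Gamma_S}+1}.
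$$
In a difference-in-differences (DiD) comparison across exposure, covariates explain at most a share $t_G^2$ of the variation in treatment. We prove that in the DDD regression the sharp bound is
$$
R^2\le t_G^2\,t_S^2,
$$
provided the odds ratio between exposure and eligibility does not vary with the covariates. If both odds can quadruple, the bound is $1/9$ for DiD and $1/81$ for DDD. We also obtain the sharp bound when the odds ratio varies, so that no selection model is assumed.

Applying the two-group bound to the two underlying DiD comparisons gives only $\min(t_G^2,t_S^2)$. The difficulty in reaching the product is that the same covariates may drive both kinds of selection. Indeed, the analogous product bound is false for quadruple differences.

The bound has two consequences when the odds ratio is constant. First, no choice of covariate trends removes the leading term of the bias caused by covariate-specific shocks. A coefficient that barely changes when trends are added is then weak evidence that this bias is absent. Second, once observed covariates are handled by matching, an omitted covariate that affects only the common trend causes a bias of second order. Even without shocks, the third difference reduces the worst-case bias of the exposure DiD whenever the omitted covariate changes the odds of eligibility by a factor of at most $9$.

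### 1.1 Related Literature and Contribution

Our results bear on three lines of work. The first studies DDD designs (Olden and Møen, 2022; Zhang, Qin and Xu, 2026). Ortiz-Villavicencio and Sant'Anna (2025) show by simulation that 3WFE regressions with covariates can be biased. Liu (2026), the closest paper, derives their implied weights in the sense of Chattopadhyay and Zubizarreta (2023), gives conditions for their validity, and proposes the matched estimator. We determine how far these weights can depart from uniform weights, over all choices of covariate trends.

The second concerns interaction coefficients. Keller (2014) and Blackwell and Olson (2022) explain why additive controls need not protect such a coefficient. VanderWeele, Mukherjee and Chen (2012), Tchetgen Tchetgen and VanderWeele (2012), and Nizalova and Murtazashvili (2016) give bias formulas or conditions under which an interaction is unconfounded although a main effect is not. These qualitative points are theirs. We supply a sharp bound at every strength of selection, for an unrestricted confounder.

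The third is sensitivity analysis. Cinelli and Hazlett (2020) express omitted variable bias through partial $R^2$ values, and Wang, Sant'Anna, Chernozhukov and Cinelli (2026) develop omitted variable bounds for DiD. Our odds-ratio parameters are those of Rosenbaum (2002). The two-group bound follows from the contraction theorem of Birkhoff (1957) and Hopf (1963). A product of hyperbolic tangents also underlies the amplification formula of Rosenbaum and Silber (2009), where it combines a confounder's associations with treatment and outcome in a matched pair. Here it combines two selection mechanisms. To our knowledge, the four-group inequality in Theorem 1 is new.

Section 2 gives the setup and the main inequality. Sections 3 and 4 apply it to the 3WFE regressions and to matching, Section 5 evaluates the bounds, and Section 6 concludes. Proofs are in the appendix.

## 2 Setup, Estimands, and the Product Bound

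### 2.1 Motivating Example

Cai (2016) studies insurance provided to tobacco households in one Chinese county. Exposure is residence in that county, and eligibility is growing tobacco. Household size may be related to both. It may affect saving trends in three ways: through a trend shared by all four subgroups, through the response to county shocks, and through the response to tobacco-market shocks. We will see that covariate trends act on the first channel, which triple differencing already suppresses.

### 2.2 Econometric Setup

Let $G,S\in\{0,1\}$ indicate exposure and eligibility, let $D=GS$, and let $X$ be time-invariant covariates. Fix a post-treatment period. Let $\Delta Y$ be the change in the outcome since the last pre-treatment period, and let $\Delta Y(0)$ be its untreated counterpart. Both have finite variance. There is no anticipation, so $\Delta Y=\Delta Y(0)$ when $D=0$, and the ATT is $\tau=E[\Delta Y-\Delta Y(0)\mid D=1]$.

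Write $\bar g=2g-1$ and $\bar s=2s-1$. Let $p_{gs}$ be the share of subgroup $(g,s)$, and let $E_{gs}$ and $\mathrm{sd}_{gs}$ denote means and standard deviations within it.

**Assumption 1** (Overlap). The scores $e_{gs}(X)=P(G=g,S=s\mid X)$ are bounded away from zero.

**Assumption 2** (Conditional Parallel Gaps). For some functions $m_0,m_G,m_S$,
$$
E[\Delta Y(0)\mid G=g,S=s,X]=m_0(X)+\bar g\,m_G(X)+\bar s\,m_S(X).
$$

We call $m_0$ the common trend and $m_G,m_S$ the shocks. Under Assumption 1, there are unique bounded functions with
$$
\log e_{gs}(X)=h_0(X)+\bar g\,h_G(X)+\bar s\,h_S(X)+\bar g\bar s\,h_I(X).\tag{1}
$$
For $j\in\{G,S,I\}$, define the *selection strength* $\alpha_j$ as half the length of the essential range of $h_j$, that is, $\alpha_j=(\operatorname{ess\,sup}h_j-\operatorname{ess\,inf}h_j)/2$. Put $t_j=\tanh\alpha_j$.

Since $4h_I=\log\{e_{11}e_{00}/(e_{10}e_{01})\}$, we have $\alpha_I=0$ exactly when the conditional odds ratio between $G$ and $S$ is constant. This includes conditional independence of $G$ and $S$. In that case the odds of exposure given $(S,X)$ vary with $X$ by the factor $\Gamma_G=e^{4\alpha_G}$, and likewise $\Gamma_S=e^{4\alpha_S}$.

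Define
$$
\eta_I=\alpha_I+\operatorname{artanh}(t_Gt_S),\quad
\eta_G=\alpha_G+\operatorname{artanh}(t_St_I),\quad
\eta_S=\alpha_S+\operatorname{artanh}(t_Gt_I).\tag{2}
$$
For a square-integrable function $a=a(X)$, define three contrasts and a measure of spread:
$$
\mathsf D_I(a)=\sum_{g,s}\bar g\bar s\,E_{gs}a,\quad
\mathsf D_G(a)=\sum_{g,s}\bar g\,E_{gs}a,\quad
\mathsf D_S(a)=\sum_{g,s}\bar s\,E_{gs}a,\quad
\Sigma(a)=\sum_{g,s}\mathrm{sd}_{gs}(a).
$$

Our sharpness statements use the *extremal design*, in which $X=(X_1,X_2)$ is uniform on $\{-1,1\}^2$ and
$$
e_{gs}(X)\propto\exp(\alpha_G\bar gX_1+\alpha_S\bar sX_2+\alpha_I\bar g\bar sX_1X_2).
$$

**Theorem 1.** *Under Assumption 1, every square-integrable $a(X)$ satisfies*
$$
|\mathsf D_j(a)|\le\sinh(\eta_j)\,\Sigma(a),\qquad j\in\{I,G,S\}.
$$
*For all selection strengths, equality holds in the extremal design with $a=X_1X_2$, $X_1$ and $X_2$, respectively.*

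Theorem 1 separates the three kinds of covariate imbalance. When $\alpha_I=0$, the bounds on $\mathsf D_G$ and $\mathsf D_S$ are of first order in selection. The bound on the DDD contrast $\mathsf D_I$ is of second order, with constant $t_Gt_S/\sqrt{1-t_G^2t_S^2}$.

The proof for $\alpha_I=0$ constructs weights that set the DDD contrast of every function of $X$ to zero, and whose variance is small in all four subgroups at once. A differential inequality then adds $\alpha_I$ without loss.

## 3 Diagnosis of the Two Regressions

Let $Z$ be any finite vector of square-integrable functions of $X$, such as powers, splines or stratum indicators. The covariate-trend estimand $\tau^{CT}$ is the coefficient of $D$ in the linear projection of $\Delta Y$ on $(1,G,S,D,Z)$. The covariate-level estimand $\tau^{CL}$ is the same coefficient without $Z$, which is the unadjusted triple difference (Liu, 2026, Lemmas 1 and 2). Let $\sigma^2_{CT}$ and $\sigma^2_{CL}$ be the residual variances of these projections.

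### 3.1 The Adjustment Made by Covariate Trends

Let $\tilde D$ be the residual of $D$ on $(1,G,S,Z)$, and let $\kappa=E\tilde D^2$. Without $Z$, this quantity equals $\kappa_0=(\sum_{g,s}1/p_{gs})^{-1}$. The partial $R^2$ of treatment on the covariate trends is $R^2=1-\kappa/\kappa_0$.

**Theorem 2.** **(I)** *Under Assumption 1, for every $Z$,*
$$
R^2\le\tanh^2\eta_I=\left(\frac{t_I+t_Gt_S}{1+t_It_Gt_S}\right)^2\tag{3}
$$
*and*
$$
|\tau^{CT}-\tau^{CL}|\le\sinh(\eta_I)\sqrt{\frac{\sigma_{CL}^2-\sigma_{CT}^2}{\kappa_0}}.\tag{4}
$$
*Both bounds are attained for all selection strengths.*

**(II)** *Take any sample in which the multinomial logit of the subgroup on $(1,Z)$ has a maximum likelihood estimate. Compute the selection strengths from the fitted scores at the sample points. Then (3) and (4) hold for the sample regressions, whether or not the logit is correctly specified.*

Liu's implied regression weights are $\omega_{gs}=\bar g\bar s\,p_{gs}\tilde D/\kappa$, and each has mean one in its subgroup. Inequality (3) is equivalent to
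$$
\sum_{g,s}\frac{\kappa_0}{p_{gs}}\operatorname{Var}_{gs}(\omega_{gs})=\frac{\kappa_0}{\kappa}-1\le\sinh^2\eta_I,
$$
where the coefficients $\kappa_0/p_{gs}$ sum to one. Adding terms to $Z$ cannot push the weights past this limit. If exposure is independent of $(S,X)$, the weights are exactly one, however strongly $X$ predicts eligibility.

**Remark 3.1.** Bounds (3) and (4) also hold with a separate time effect for each of finitely many counties. In that case $\kappa_0$ is the residual variance of $D$ on $S$ and the county indicators. The parameter $\eta_I$ is the largest value of (2) over pairs of counties, with the two counties playing the role of $G$. Appendix B gives the proof.

### 3.2 The Bias That Remains

**Theorem 3.** *Under Assumptions 1 and 2,*
$$
\tau^{CL}-\tau=\mathsf D_I(m_0)+\mathsf D_S(m_G)+\mathsf D_G(m_S),\tag{5}
$$
*and*
$$
|\tau^{CL}-\tau|\le\sinh(\eta_I)\Sigma(m_0)+\sinh(\eta_S)\Sigma(m_G)+\sinh(\eta_G)\Sigma(m_S).\tag{6}
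$$
*For any selection strengths and any values of the three spreads, some population attains (6) and has $\tau^{CT}=\tau^{CL}$ with $Z=X$.*

Covariate trends with coefficient $\theta$ subtract $\mathsf D_I(Z'\theta)$ from the estimand. This has the form of the first term in (5), whereas the shocks enter through the other two contrasts. The next result makes the mismatch explicit.

**Corollary 1.** *Fix the distribution of $X$ and the conditional outcome distributions given $(G,S,X)$, satisfying Assumption 2. Let*
$$
e_{gs}(X)\propto c_{gs}\exp\{\varepsilon[\bar g\,q_G(X)+\bar s\,q_S(X)]\},
$$
*where $c_{gs}>0$ and $q_G,q_S$ are bounded. As $\varepsilon\to0$, uniformly over all choices of $Z$,*
$$
\tau^{CT}-\tau=4\varepsilon\{\operatorname{Cov}(m_G,q_S)+\operatorname{Cov}(m_S,q_G)\}+O(\varepsilon^2).
$$
*The same expansion holds for $\tau^{CL}-\tau$.*

Unless the two covariances sum to zero, the fraction of the bias removed by covariate trends tends to zero. This is so even if $Z$ is chosen with full knowledge of the population.

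**Remark 3.2.** The product bound does not extend to quadruple differences. Let $X$ be a fair sign. Given $X$, draw three criteria $\bar g_1,\bar g_2,\bar g_3\in\{-1,1\}$ independently, with probabilities proportional to $\exp(\alpha\bar g_iX)$. The cell means of $X$ are $\tanh\{\alpha(\bar g_1+\bar g_2+\bar g_3)\}$, so their highest-order contrast is
$$
2\tanh3\alpha-6\tanh\alpha=-16\alpha^3+O(\alpha^5).
$$
The eight standard deviations sum to $8+O(\alpha^2)$. The analogue of Theorem 1 therefore needs a constant that is asymptotically at least twice the product $\tanh^3\alpha$.

## 4 Matched Triple-Differences: Sensitivity to Omitted Covariates

Let $\mu_{gs}(x)$ and $\sigma_{gs}^2(x)$ be the conditional mean and variance of $\Delta Y$ in subgroup $(g,s)$. Liu's estimator $\hat\tau$ matches each untreated subgroup to the treated subgroup and targets
$$
\tau^M=E_{11}\Big[\sum_{g,s}\bar g\bar s\,\mu_{gs}(X)\Big].
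$$
This equals $\tau$ under Assumption 2. We now replace that assumption with the following one.

**Assumption 3** (Omitted Covariate). There is an unobserved $U$ such that:

1. $E[\Delta Y(0)\mid G=g,S=s,X,U]=m_0(X,U)+\bar g\,m_G(X)+\bar s\,m_S(X)$.
2. Conditional on almost every value of $X$, the strengths of selection on $U$ are at most $\alpha_G,\alpha_S,\alpha_I$.
3. Conditional on $(D=1,X)$, the average treatment effect given $(D=1,X,U)$ has nonnegative covariance with $m_0(X,U)$.

In this section, $\eta_I$ is computed from the strengths in condition 2. Condition 3 holds if the effect does not vary with $U$. Condition 1 is a substantive restriction: if $U$ also modified the shocks, the other two terms of (6) would reappear. Define the identified quantity
$$
\bar\Sigma=\sum_{g,s}\{E_{11}\sigma^2_{gs}(X)\}^{1/2}.
$$

For estimation, let $\mathcal I_{gs}$ be the sampled units of subgroup $(g,s)$, and let $n_{11}=|\mathcal I_{11}|$. Treated unit $i$ gives pairwise weights $w_{ij}$ to the units of each untreated subgroup. Put $w_j=\sum_iw_{ij}$ for untreated units and $w_j=1$ for treated units.

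**Assumption 4** (Regularity). The sample is i.i.d. The functions $\mu_{gs}$ and $\sigma_{gs}^2$ are Lipschitz, and $\Delta Y$ has bounded conditional fourth moments. In each untreated subgroup, the $w_{ij}$ depend only on covariates and subgroup indicators, are nonnegative, and sum to one over $j$. Moreover,
$$
n_{11}^{-1}\sum_{i,j}w_{ij}\|X_i-X_j\|=o_p(1),\qquad n_{11}^{-2}\sum_jw_j^2=o_p(1).
$$

These conditions follow from Liu's Assumptions 4–6. Given regression estimates $\hat\mu_{gs}$, let
$$
\hat\tau=\sum_{g,s}\frac{\bar g\bar s}{n_{11}}\sum_{j\in\mathcal I_{gs}}w_j\Delta Y_j,\qquad
\hat\Sigma=\sum_{g,s}\Big\{\frac1{n_{11}}\sum_{j\in\mathcal I_{gs}}w_j[\Delta Y_j-\hat\mu_{gs}(X_j)]^2\Big\}^{1/2}.
$$

**Theorem 4.** **(I)** *Under Assumptions 1 and 3,*
$$
|\tau^M-\tau|\le\sinh(\eta_I)\,\bar\Sigma.
$$
*For all selection strengths, some population attains this bound.*

**(II)** *Under Assumptions 1 and 4, if each $\hat\mu_{gs}$ is uniformly consistent, then $\hat\tau\to_p\tau^M$ and $\hat\Sigma\to_p\bar\Sigma$.*

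Thus an omitted covariate can explain away a nonzero matched estimand only if $\eta_I\ge\operatorname{arsinh}(|\tau^M|/\bar\Sigma)$, and the matched sample estimates this threshold.

Liu observes that neither parallel trends nor parallel gaps implies the other. Theorem 4 lets us compare how sensitive the two designs are. We do so in the setting favorable to DiD, where there are no shocks.

**Corollary 2.** *Consider the populations satisfying Assumptions 1 and 3 with $\alpha_I=0$, $m_G=m_S=0$ and $\sigma_{gs}(x)\equiv\sigma>0$. The worst-case absolute biases of the matched DiD estimand $E_{11}[\mu_{11}(X)-\mu_{01}(X)]$ and of $\tau^M$ are, respectively,*
$$
\frac{2\sigma t_G}{\sqrt{1-t_G^2}}\qquad\text{and}\qquad\frac{4\sigma t_Gt_S}{\sqrt{1-t_G^2t_S^2}}.
$$
*The second is smaller for every $\Gamma_G>1$ if and only if $\Gamma_S\le9$.*

## 5 Numerical Illustration

Table 1 evaluates Theorem 2 and Corollary 2 when $\alpha_I=0$.

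**Table 1: Sharp bounds under a constant odds ratio**

| $\Gamma_G$ | $\Gamma_S$ | Largest $R^2$, DiD | Largest $R^2$, DDD | Largest bias$/\sigma$, DiD | Largest bias$/\sigma$, DDD |
|---|---|---|---|---|---|
| 2 | 2 | 2.94% | 0.09% | 0.348 | 0.118 |
| 2 | 9 | 2.94% | 0.74% | 0.348 | 0.344 |
| 4 | 4 | 11.11% | 1.23% | 0.707 | 0.447 |
| 4 | 25 | 11.11% | 4.94% | 0.707 | 0.912 |
| 9 | 9 | 25.00% | 6.25% | 1.155 | 1.033 |

Liu's simulations assign subgroups by a multinomial logit in an index of range one. The slopes are $0,-2,-0.5,-3$ for subgroups $11,10,01,00$. Hence $(\alpha_G,\alpha_S,\alpha_I)=(3,9,1)/16$, and $\tanh\eta_I\approx0.156$. In all four of those designs, no collection of covariate trends has a partial $R^2$ as large as $2.5\%$. Yet the covariates change the odds of eligibility more than sevenfold within each exposure group.

## 6 Conclusion

We have determined the largest adjustment that covariate trends can make to a triple-differences regression at given strengths of selection. Under a constant odds ratio, it is governed by the product of the selection into exposure and the selection into eligibility. This limits the harm done by an omitted common trend, and it equally limits the correction available from an included one. Removing the first-order bias from covariate-specific shocks requires a different adjustment, such as separate matchings or covariate trends interacted with exposure and eligibility. We leave open the sharp bound when both criteria have more than two categories.

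# Appendix

## A Auxiliary Lemmas

**Lemma 1.** *Let $u_1,u_2\in\{-1,1\}$ be random variables, with arbitrary dependence, under a probability $F$. For $t_1,t_2\in[0,1)$, define probabilities*
$$
dQ_{gs}\propto(1+\bar g t_1u_1)(1+\bar s t_2u_2)\,dF.
$$
*There are real-valued functions $w_{gs}(u_1,u_2)$ such that*

1. $E_{Q_{gs}}w_{gs}=1$ *for each $(g,s)$;*
2. $\sum_{g,s}\bar g\bar s\,w_{gs}\,dQ_{gs}=0$;
3. $E_{Q_{gs}}w_{gs}^2\le(1-t_1^2t_2^2)^{-1}$ *for each $(g,s)$.*

**Lemma 2.** *Let $P$ be a probability, $a\in L^2(P)$ and $|h|\le1$. Let $m_t$ and $\sigma_t$ be the mean and standard deviation of $a$ under $dP_t\propto e^{th}dP$. For every real $\eta$, the function*
$$
t\mapsto m_t-\sinh(\eta+t)\,\sigma_t
$$
*is nonincreasing.*

**Lemma 3.** *In the extremal design, $p_{gs}=1/4$ and*
$$
E_{gs}X_1=\bar g\tanh\eta_G,\qquad E_{gs}X_2=\bar s\tanh\eta_S,\qquad E_{gs}X_1X_2=\bar g\bar s\tanh\eta_I.
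$$
*The corresponding standard deviations are $1/\cosh\eta_G$, $1/\cosh\eta_S$ and $1/\cosh\eta_I$.*

## B Proof of Theorems

**Proof of Theorem 1.** Any two of $\bar g,\bar s,\bar g\bar s$ label the four subgroups, and the third is their product. It therefore suffices to treat $j=I$.

The law $P_{gs}$ of $X$ in subgroup $(g,s)$ is proportional to $e_{gs}\,dP_X$. Subtracting constants from $h_G,h_S,h_I$ in this expression changes only the normalizing constants. We may thus take $|h_j|\le\alpha_j$. Define auxiliary laws
$$
dP^0_{gs}\propto\exp(h_0+\bar gh_G+\bar sh_S)\,dP_X.
$$
Let $\mathsf D^0$ and $\Sigma^0$ be the versions of $\mathsf D_I$ and $\Sigma$ under these laws, and let $\eta_0=\operatorname{artanh}(t_Gt_S)$.

*Step 1: the auxiliary laws.* Define a law $F$ for $(X,u_1,u_2)$ as follows. The marginal of $X$ is proportional to $e^{h_0}\cosh h_G\cosh h_S\,dP_X$. Given $X$, the signs $u_1,u_2$ are independent, with
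$$
t_GE[u_1\mid X]=\tanh h_G,\qquad t_SE[u_2\mid X]=\tanh h_S.
$$
This is possible because $|\tanh h_j|\le t_j$.

Apply Lemma 1 with $(t_1,t_2)=(t_G,t_S)$. Since $e^{\pm h}=\cosh h\,(1\pm\tanh h)$, the $X$-marginal of $Q_{gs}$ is $P^0_{gs}$. Parts 1 and 2 of the lemma give
$$
\mathsf D^0(a)=\sum_{g,s}\bar g\bar s\,E_{Q_{gs}}[(1-w_{gs})a]=-\sum_{g,s}\bar g\bar s\operatorname{Cov}_{Q_{gs}}(w_{gs},a).
$$
By part 3, each $w_{gs}$ has variance at most $t_G^2t_S^2/(1-t_G^2t_S^2)=\sinh^2\eta_0$. The Cauchy–Schwarz inequality yields $|\mathsf D^0(a)|\le\sinh(\eta_0)\Sigma^0(a)$. This is the claim if $\alpha_I=0$.

*Step 2: the interaction.* Suppose $\alpha_I>0$. In each subgroup, apply Lemma 2 to the function $\bar g\bar s\,a$, with $P=P^0_{gs}$, $h=\bar g\bar s\,h_I/\alpha_I$ and $\eta=\eta_0$. At $t=\alpha_I$ the tilted law is $P_{gs}$. Summing over subgroups gives
$$
\mathsf D_I(a)-\sinh(\eta_0+\alpha_I)\Sigma(a)\le\mathsf D^0(a)-\sinh(\eta_0)\Sigma^0(a)\le0.
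$$
The same holds for $-a$, which proves the inequality.

*Step 3: equality.* By Lemma 3, the stated functions have $\mathsf D_j(a)=4\tanh\eta_j$ and $\Sigma(a)=4/\cosh\eta_j$. ∎

**Proof of Theorem 2.** **(I)** The residual of $D$ on $(1,G,S)$ is the variable $r$ equal to $\kappa_0\bar g\bar s/p_{gs}$ in subgroup $(g,s)$. Indeed, $r$ is orthogonal to $(1,G,S)$, and $D-r$ has zero DDD contrast. Also $Er^2=\kappa_0$.

Write $\nu(a)^2=E\operatorname{Var}(a\mid G,S)$. Theorem 1 and the Cauchy–Schwarz inequality give
$$
|E[ra]|=\kappa_0|\mathsf D_I(a)|\le\kappa_0\sinh(\eta_I)\Sigma(a)\le\sqrt{\kappa_0}\,\sinh(\eta_I)\,\nu(a).\tag{7}
$$

Take $a=Z'\beta$, where $\beta$ is the coefficient of $Z$ in the projection of $D$ on $(1,G,S,Z)$. Then $E[r\tilde D]=\kappa_0-E[ra]$. The within-subgroup component of $\tilde D$ is $-(a-E[a\mid G,S])$, which is orthogonal to $r$. Bessel's inequality gives
$$
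\kappa\ge\frac{(\kappa_0-E[ra])^2}{\kappa_0}+\nu(a)^2.
$$
Combining this with (7),
$$
\sqrt{\kappa_0}\le\frac{|\kappa_0-E[ra]|}{\sqrt{\kappa_0}}+\sinh(\eta_I)\nu(a)\le\cosh(\eta_I)\sqrt\kappa.
$$
This is (3).

By the Frisch–Waugh–Lovell theorem, $\tau^{CT}-\tau^{CL}=E[V\Delta Y]$ with $V=\tilde D/\kappa-r/\kappa_0$. The variable $V$ lies in the orthogonal complement of $(1,G,S,D)$ within the span of $(1,G,S,D,Z)$. The projection of $\Delta Y$ on that complement has second moment $\sigma_{CL}^2-\sigma_{CT}^2$. Since $E[r\tilde D]=\kappa$,
$$
EV^2=\frac1\kappa-\frac1{\kappa_0}\le\frac{\sinh^2\eta_I}{\kappa_0}.
$$
The Cauchy–Schwarz inequality gives (4).

For equality, take the extremal design with $Z=\Delta Y=X_1X_2$. By Lemma 3, $Z$ is orthogonal to $(1,G,S)$ and has correlation $\tanh\eta_I$ with $r$, so (3) is attained. Moreover,
$$
\tau^{CT}=0,\quad\tau^{CL}=4\tanh\eta_I,\quad\sigma_{CT}=0,\quad\sigma_{CL}=1/\cosh\eta_I,\quad\kappa_0=1/16,
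$$
so (4) is attained.

**(II)** Form a population by drawing a sample unit uniformly and then drawing its subgroup from its fitted scores. The likelihood equations are
$$
\sum_i\{\mathbf 1(G_i=g,S_i=s)-\hat e_{gs}(Z_i)\}(1,Z_i')=0.
$$
They imply that this population and the sample have the same second-moment matrix of the four subgroup indicators and $Z$. They therefore have the same $\kappa$ and $\kappa_0$, and part (I) gives (3) in the sample. The derivation of (4) from (3) uses only projection identities, which hold in the sample. ∎

**Proof of Remark 3.1.** Let $r$ be the residual of $D$ on $S$ and the county indicators, and define $\nu$ using county-by-eligibility cells. It suffices to establish the outer inequality in (7), since the rest of the proof is unchanged.

Orthogonality gives $d_j:=p_{j1}r_{j1}=-p_{j0}r_{j0}$ for each county $j$, and $\sum_jd_j=0$. Put $\delta_j=E_{j1}a-E_{j0}a$ and $T=\sum_jd_j^+=\sum_jd_j^-$. Then
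$$
E[ra]=\sum_jd_j\delta_j=\frac1T\sum_{j,j'}d_j^+d_{j'}^-(\delta_j-\delta_{j'}).
$$
Applying Theorem 1 to each pair of counties, and then the Cauchy–Schwarz inequality, gives
$$
|E[ra]|\le\sinh(\eta_I)\sum_{j,s}p_{js}|r_{js}|\,\mathrm{sd}_{js}(a)\le\sqrt{\kappa_0}\,\sinh(\eta_I)\,\nu(a).\qquad∎
$$

**Proof of Theorem 3.** We have $\tau^{CL}-\tau=\sum_{g,s}\bar g\bar s\,E_{gs}\Delta Y(0)$. Substituting Assumption 2 gives (5), and Theorem 1 gives (6).

In the extremal design, take $m_0,m_G,m_S$ to be nonnegative multiples of $X_1X_2,X_2,X_1$, scaled to have the prescribed spreads. Each term of (5) then attains its upper bound. In general $\tau^{CL}-\tau^{CT}=\mathsf D_I(Z'\theta)$, because the residual of the covariate-trend projection has mean zero in every subgroup. By Lemma 3, $\mathsf D_I(X_1)=\mathsf D_I(X_2)=0$, so this difference vanishes for $Z=X$. ∎

**Proof of Corollary 1.** The density of $X$ in subgroup $(g,s)$, relative to its marginal law, is uniformly
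$$
1+\varepsilon\{\bar g(q_G-Eq_G)+\bar s(q_S-Eq_S)+q_0\}+O(\varepsilon^2),
$$
where the bounded function $q_0$ does not depend on $(g,s)$. Substitution in (5) gives the expansion for $\tau^{CL}$.

Here $\alpha_I=0$ and $\alpha_G,\alpha_S=O(\varepsilon)$, so $\eta_I=O(\varepsilon^2)$. Also $\sigma_{CL}^2/\kappa_0$ stays bounded and does not depend on $Z$. By (4), $\sup_Z|\tau^{CT}-\tau^{CL}|=O(\varepsilon^2)$. ∎

**Proof of Theorem 4.** **(I)** The shocks cancel conditionally on $X$, so
$$
\tau^M-\tau=E_{11}\Big[\sum_{g,s}\bar g\bar s\,E\{m_0(X,U)\mid G=g,S=s,X\}\Big].
$$
In an untreated subgroup, the law of total variance gives
$$
\operatorname{Var}\{m_0(X,U)\mid G=g,S=s,X\}\le\sigma_{gs}^2(X).
$$
Condition 3 of Assumption 3 gives the same inequality in the treated subgroup. Apply Theorem 1 conditionally on $X$, noting that $\eta_I$ is nondecreasing in each strength. This yields
$$
|\tau^M-\tau|\le\sinh(\eta_I)\sum_{g,s}E_{11}\sigma_{gs}(X)\le\sinh(\eta_I)\bar\Sigma.
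$$

For equality, let $(U,G,S)$ follow the extremal design independently of $X$, and take $\Delta Y=\Delta Y(0)=U_1U_2$.

**(II)** The argument is that of Liu's consistency proof. Let $V$ be a function of one observation whose conditional mean $\psi(X)$ in subgroup $(g,s)$ is Lipschitz and bounded, and whose conditional variance is bounded. For an untreated subgroup, condition on all covariates and subgroup indicators. The average $n_{11}^{-1}\sum_{j\in\mathcal I_{gs}}w_jV_j$ then has variance $O(n_{11}^{-2}\sum_jw_j^2)=o_p(1)$. Its mean is
$$
\frac1{n_{11}}\sum_{i,j}w_{ij}\psi(X_j)=\frac1{n_{11}}\sum_{i\in\mathcal I_{11}}\psi(X_i)+o_p(1).
$$
It therefore converges in probability to $E_{11}\psi(X)$. For the treated subgroup, this is the law of large numbers.

Taking $V=\Delta Y$ proves the claim for $\hat\tau$. Taking $V=\{\Delta Y-\mu_{gs}(X)\}^2$ proves the claim for $\hat\Sigma$ with $\mu_{gs}$ in place of $\hat\mu_{gs}$. Since the weights in each subgroup sum to $n_{11}$, Minkowski's inequality bounds the effect of this replacement by $\sum_{g,s}\|\hat\mu_{gs}-\mu_{gs}\|_\infty=o_p(1)$. ∎

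**Proof of Corollary 2.** The second value follows from Theorem 4(I), after rescaling the outcome in its equality case.

For the first, condition on $X$. The laws of $U$ in subgroups $(1,1)$ and $(0,1)$ are tilts of a common law by $e^{h_G}$ and $e^{-h_G}$, with $|h_G|\le\alpha_G$. Apply Lemma 2 with $\eta=0$ to $\pm m_0$ along the first tilt and to $\mp m_0$ along the second. Adding the two inequalities bounds the absolute bias by $2\sigma\sinh\alpha_G$. The extremal design with $\Delta Y=\Delta Y(0)=\sigma\cosh(\alpha_G)U_1$ attains this value.

The ratio of the second value to the first is
$$
2t_S\sqrt{\frac{1-t_G^2}{1-t_G^2t_S^2}}.
$$
The square root is less than one for $t_G>0$ and tends to one as $t_G\to0$. The ratio is therefore less than one for all $t_G>0$ exactly when $t_S\le1/2$, that is, when $\Gamma_S\le9$. ∎

## C Proof of Lemmas

**Proof of Lemma 1.** Expectations without a subscript are under $F$. Fix $(g,s)$ and put
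$$
y_1=\bar gt_1u_1,\quad y_2=\bar st_2u_2,\quad x_i=Ey_i,\quad v=\operatorname{Cov}(y_1,y_2),\quad\rho_i=1-t_i^2=1-y_i^2.
$$
Let $K=(1+y_1)(1+y_2)$ and $\bar K=(1-y_1)(1-y_2)$. Both are positive, with means
$$
N=(1+x_1)(1+x_2)+v,\qquad\bar N=(1-x_1)(1-x_2)+v.
$$
Thus $dQ_{gs}=K\,dF/N$.

*Step 1: the weights.* Define
$$
W=(1-x_1)(1-x_2)-(y_1-x_1)(y_2-x_2),\qquad\pi_i=(1+y_i)(1-x_i).
$$
Since $(1+y_i)(y_i-x_i)=\pi_i-\rho_i$,
$$
KW=\pi_1\pi_2-(\pi_1-\rho_1)(\pi_2-\rho_2)=\rho_2\pi_1+\rho_1\pi_2-\rho_1\rho_2.\tag{8}
$$
Hence
$$
k:=E[KW]=\rho_2(1-x_1^2)+\rho_1(1-x_2^2)-\rho_1\rho_2.
$$
This number does not depend on $(g,s)$. It is at least $\rho_1\rho_2>0$, because $1-x_i^2\ge\rho_i$.

Set $w_{gs}=NW/k$, so that $w_{gs}\,dQ_{gs}=KW\,dF/k$. Part 1 is immediate. Part 2 follows from (8), because $\pi_1$ does not depend on $s$ and $\pi_2$ does not depend on $g$.

*Step 2: their second moment.* Let $H=E[KW^2]$, so that $E_{Q_{gs}}w_{gs}^2=NH/k^2$. Put
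$$
M=\rho_1+\rho_2-\rho_1\rho_2=1-t_1^2t_2^2,\qquad\ell=\rho_2x_1+\rho_1x_2,\qquad\lambda=M-\ell.
$$
Using $(1+y_i)(y_i-x_i)=\pi_i-\rho_i$ again,
$$
EW=(1-x_1)(1-x_2)-v,\qquad E[\pi_iW]=(1-x_i^2)(1-x_1)(1-x_2)-(1-x_i)^2v.
$$
Also $\rho_2(1-x_1)^2+\rho_1(1-x_2)^2-\rho_1\rho_2=2\lambda-k$. Multiplying (8) by $W$ and taking expectations therefore gives
$$
H=k(1-x_1)(1-x_2)-(2\lambda-k)v=k\bar N-2\lambda v.\tag{9}
$$

*Step 3: three identities.* We have
$$
\lambda N+(M+\ell)\bar N=2k+2Mv-2\rho_1\rho_2x_1x_2,\tag{10}
$$
$$
M^2-\ell^2-Mk=\rho_1\rho_2(t_2^2x_1^2+t_1^2x_2^2-2x_1x_2),\tag{11}
$$
$$
E[\bar Ky_1y_2]=\bar N-\lambda.\tag{12}
$$
For (10), the left side equals $2M(1+x_1x_2+v)-2\ell(x_1+x_2)$, and $\ell(x_1+x_2)=M-k+(\rho_1+\rho_2)x_1x_2$.

For (11), use $M-k=\rho_2x_1^2+\rho_1x_2^2$, together with $M-\rho_2=\rho_1t_2^2$ and $M-\rho_1=\rho_2t_1^2$.

For (12), note that $(1-y_i)y_i=\rho_i-(1-y_i)$. Multiply these two expressions and take expectations.

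*Step 4: the bound.* Applying (9), (10), (11) and (12) in turn,
$$
\begin{aligned}
2\lambda k-\lambda^2N-MH
&=\lambda(2k+2Mv-\lambda N)-Mk\bar N\\
&=(M^2-\ell^2-Mk)\bar N+2\rho_1\rho_2x_1x_2\lambda\\
&=\rho_1\rho_2\{(t_2^2x_1^2+t_1^2x_2^2)\bar N-2x_1x_2(\bar N-\lambda)\}\\
&=\rho_1\rho_2\,E[\bar K(x_1y_2-x_2y_1)^2]\ \ge\ 0.
\end{aligned}
$$
Multiplying by $N>0$ gives
$$
MNH\le2k(\lambda N)-(\lambda N)^2\le k^2.
$$
Thus $NH/k^2\le1/M$, which is part 3. ∎

**Proof of Lemma 2.** The claim is immediate if $a$ is constant. Otherwise $\sigma_t>0$ for all $t$, and we set $z=(a-m_t)/\sigma_t$. Since $h$ is bounded, we may differentiate under the expectation:
$$
\dot m_t=\sigma_tE_t[hz],\qquad\dot\sigma_t=\tfrac12\sigma_tE_t[h(z^2-1)].
$$
Let $b=\sinh(\eta+t)$. The Cauchy–Schwarz inequality in $\mathbb R^2$ gives
$$
\Big|z-b\,\frac{z^2-1}2\Big|\le\sqrt{1+b^2}\,\sqrt{z^2+\frac{(z^2-1)^2}4}=\cosh(\eta+t)\,\frac{z^2+1}2.
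$$
Because $|h|\le1$ and $E_tz^2=1$, it follows that $\dot m_t-b\dot\sigma_t\le\cosh(\eta+t)\sigma_t$. The derivative of $m_t-\sinh(\eta+t)\sigma_t$ is therefore nonpositive. ∎

**Proof of Lemma 3.** The normalizing constant of the scores does not depend on $X$. Put $\xi_1=\bar gX_1$ and $\xi_2=\bar sX_2$. The joint probability of $(g,s,\xi_1,\xi_2)$ is proportional to
$$
(1+t_G\xi_1)(1+t_S\xi_2)(1+t_I\xi_1\xi_2).
$$
Hence the subgroup is uniform and independent of $(\xi_1,\xi_2)$. Expanding the product,
$$
E[\xi_1\xi_2]=\frac{t_I+t_Gt_S}{1+t_Gt_St_I}=\tanh\eta_I.
$$
The same calculation gives $E\xi_1=\tanh\eta_G$ and $E\xi_2=\tanh\eta_S$. Finally, a sign with mean $\pm\tanh\eta$ has standard deviation $1/\cosh\eta$. ∎
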